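\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Cross}{Cross}
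\DeclareMathOperator{\sinc}{sinc}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title[DNN approximation of holomorphic composite functions]{Deep neural network approximation of holomorphic composite functions: a sharp threshold for the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many parameters a deep ReLU network needs to approximate a function on $[-1,1]^d$ which has a bounded holomorphic extension to distance $1/R$ in each variable, $R\ge1$, and which is a composition along a graph of treewidth $w$. The functions in the composition only have to be continuous. Nothing is assumed about their number, their size, or their Lipschitz constants. We prove an upper bound which is explicit in all parameters, and for $w\ge3$ and $wR\le d$ a worst-case lower bound which matches it up to absolute constants in the exponents. For extensions bounded by $1$ and $3\le w\le d$, it follows that the number of parameters is polynomial in the dimension and the reciprocal accuracy if and only if $wR=O(\log d)$. The same results hold with the composition replaced by an intrinsic condition: the off-diagonal blocks of the Hessian have rank at most $w$ along a dimension tree.
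\end{abstract}

\maketitle

\section{Introduction}

A common explanation for the success of deep neural networks (DNNs) in high dimensions is that the relevant target functions are compositions of low-dimensional functions. The usual way to turn this into a theorem is to approximate each constituent and to follow the errors through the composition. This requires quantitative control of the constituents. Riekert~\cite{Riekert}, for instance, avoids the curse of dimensionality for polynomially many parallelized layers with Lipschitz constant $1$, and for boundedly many such layers with polynomial Lipschitz constants. He names the exponential growth of errors as the obstacle to going further.

Hypotheses of this kind concern one way of writing the target function, rather than the function itself. They cannot simply be deleted, since by Kolmogorov's theorem~\cite{Kolmogorov} every continuous function on a $d$-dimensional cube is a composition of $O(d^2)$ continuous functions of at most two variables. It is natural to ask whether they can be traded for an assumption on the composite function alone.

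We answer this question for bounded holomorphic composites. Two quantities decide the matter: the treewidth $w$ of the composition, and the distance $1/R$ to which the composite extends in each variable. For $w\ge3$ and a fixed bound on the extension, the curse of dimensionality is absent exactly when $wR=O(\log d)$. The constituents may be arbitrary continuous functions, there may be arbitrarily many of them, they may be coupled implicitly, and they only need to represent the target near a single point. Our networks never approximate them. We use the composition only to bound the ranks of certain blocks of the Hessian, and we then build a new, numerically stable computation from these rank bounds.

\subsection{Literature overview}

Approximation results for compositions along trees and directed acyclic graphs can be found in \cite{MhaskarPoggio,Poggio,SchmidtHieber,KangGong}, and more recently in \cite{NaglerLanger,Huang,YangFan}. Polynomial dependence on the dimension is the subject of \cite{Cheridito,Beneventano,Riekert}. Bachmayr, Nouy \& Schneider~\cite{Bachmayr} treat tree tensor networks; their bounds contain a power of the Lipschitz constant whose exponent is proportional to the depth. All of these results assume norm bounds for the constituents. Kratsios et al.~\cite{Kratsios} convert a given circuit of elementary operations into a DNN. Our last step is a standard conversion of this type, and the difficulty in our setting is to find a suitable circuit.

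For holomorphic functions without further structure, the known DNN sizes are powers of $\log(1/\eps)$ with an exponent that grows with $d$; see \cite{EWang,Opschoor,Lai}. Dimension-independent rates are available if the domains of holomorphy grow sufficiently fast with the index of the variable; see Schwab \& Zech~\cite{SchwabZech}. In the present article all variables have the same domain.

Several ideas in our proofs come from elsewhere. Abelson~\cite{Abelson} showed that the rank of the mixed Hessian is a lower bound for the number of real messages in a smooth two-party computation. Proposition~\ref{prop:scheme} is a version for continuous messages, proved by an exchange argument of the kind used for message spaces in economics (cf.\ Mount \& Reiter~\cite{MountReiter}). Farhoodi et al.~\cite{Farhoodi} characterize nondegenerate analytic compositions on binary trees locally by differential equations. For quadratic forms and Gaussian densities, low-rank off-diagonal blocks are known to give small tensor ranks \cite{Dolgov,Rohrbach}. The width that we attach to a Hessian is modeled on the rank-width of Oum \& Seymour~\cite{OumSeymour}. Lemma~\ref{lem:cross} is a nonlinear analogue of the cross approximation of matrices and tensors \cite{Goreinov,Oseledets}, and its formula has the shape of the composition rule for generating functions of canonical relations (cf.\ H\"ormander~\cite{Hormander}). Lemma~\ref{lem:pivot} combines the maximal-volume principle of Goreinov \& Tyrtyshnikov~\cite{Goreinov} with a weighted choice of base point, as in Zalcman's rescaling argument~\cite{Zalcman}.

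\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $\DD\subseteq\CC$ is the open unit disc. For vectors, $\abs{\cdot}$ is the Euclidean norm and $\norm{\cdot}_\infty$ is the maximum norm. For matrices, $\norm{\cdot}$ is the Euclidean operator norm. For polynomials, $\norm{\cdot}_1$ is the sum of the moduli of the coefficients. The Taylor polynomial of total degree $D$ of a function $g$ at the origin is $T_Dg$. The letter $C$ denotes absolute constants which may change from line to line.

We describe DNNs as in \cite{Riekert}. A DNN $\Phi$ consists of affine maps $\R^{\ell_{i-1}}\to\R^{\ell_i}$, $i\in[L]$. Its realization $\cR(\Phi)$ is their composition, with the rectified linear unit (ReLU) $y\mapsto\max\{y,0\}$ applied componentwise in between. Its number of parameters is $\cP(\Phi)=\sum_{i=1}^L\ell_i(\ell_{i-1}+1)$. For continuous $F\colon[-1,1]^d\to\R$ and $\eps>0$ we put
\[
\Cost(F,\eps)=\min\bigl\{\cP(\Phi)\colon \abs{\cR(\Phi)(x)-F(x)}\le\eps\text{ for all }x\in[-1,1]^d\bigr\},
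\]
where $\ell_0=d$ and $\ell_L=1$. In particular, $\Cost(F,\eps)\ge d+1$.

For $R\ge1$ let $\Omega_R=\{z\in\CC\colon\operatorname{dist}(z,[-1,1])<1/R\}$. For $M>0$ let $\cH_d(R,M)$ be the set of all $F\colon[-1,1]^d\to\R$ which extend to a holomorphic function on $\Omega_R^d$ of modulus at most $M$.

\begin{definition}[Continuous schemes]\label{def:scheme}
A \emph{continuous scheme} for $F\colon[-1,1]^d\to\R$ consists of a nonempty open set $O\subseteq(-1,1)^d$, a finite set $\cV\supseteq[d]$, an element $o\in\cV$, and finitely many \emph{constraints} of the form $y|_e\in Z_e$, with $e\subseteq\cV$ and $Z_e\subseteq\R^e$, such that the following holds. For every $x\in O$ exactly one $y(x)\in\R^{\cV}$ with $y(x)|_{[d]}=x$ satisfies all constraints, the map $x\mapsto y(x)$ is continuous, and $y_o(x)=F(x)$.

The scheme has \emph{treewidth at most $w$} if there is a finite tree whose nodes carry subsets of $\cV$ with at most $w+1$ elements, called bags, such that each of the sets $e$ lies in a bag and, for every $v\in\cV$, the nodes whose bags contain $v$ form a nonempty subtree.
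\end{definition}

Every composition of continuous functions is a continuous scheme. The set $\cV$ lists the inputs and the intermediate real values, and each constraint says that one value is a given function of some earlier values. We call such a scheme \emph{feedforward}.

\begin{definition}[Hessian width]
A \emph{dimension tree} is a rooted binary tree of subsets of $[d]$ whose root is $[d]$, whose leaves are the singletons, and in which every node that is not a leaf is the disjoint union of its two children. For $\fa\subseteq[d]$ let
\[
H_\fa F=(\partial_i\partial_jF)_{i\in\fa,\ j\in[d]\setminus\fa}.
\]
A function $F$ has \emph{Hessian width at most $w$} if there is a dimension tree such that $H_\fa F$ has rank at most $w$ at every point, for every node $\fa$.
\end{definition}

For $F\in\cH_d(R,M)$ it suffices to check the rank condition on a nonempty open subset of the cube. By the identity theorem, applied to the minors, it then holds on all of $\Omega_R^d$.

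Finally, for $t,w>0$ let $E(t,w)=t\ln(1+w/t)+w\ln(1+t/w)$. This function is symmetric, increasing in both arguments, and homogeneous of degree one. It satisfies
\begin{equation}\label{eq:E}
E(t,w)\le3t\ln(1+w/t)\qquad\text{if }t\le w.
\end{equation}
For $t,w\in\N$ one has $(1+w/t)^t\le\binom{t+w}{w}\le e^{E(t,w)}$, and likewise with $t$ and $w$ exchanged. Hence, for all $k,t,w\in\N$,
\begin{equation}\label{eq:binom}
\binom{kt+kw}{kw}\le e^{kE(t,w)}\le\binom{t+w}{w}^{3k}.
\end{equation}

\subsection{Main results}

Our first main result is the upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Let $d,w\in\N$, $R\ge1$, $M>0$, $\eps\in(0,M/e]$, and $n=\lceil\ln(M/\eps)\rceil$. Let $F\in\cH_d(R,M)$, and assume that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ has a continuous scheme of treewidth at most $w$, or
\item $F$ has Hessian width at most $w$.
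\end{enumerate}
Then
\begin{equation}\label{eq:upper}
\Cost(F,\eps)\le\left[d\binom{\lceil e^{3R}\rceil n+w}{w}\right]^{K}.
\end{equation}
\end{theorem}

The scheme enters \eqref{eq:upper} only through its treewidth. In case (b), no lower bound for the nonzero singular values is assumed, the ranks may vary from point to point, and the dimension tree may have any depth. The right-hand side of \eqref{eq:upper} is at most
\begin{equation}\label{eq:simple}
d^K\bigl(e^R\ln(M/\eps)\bigr)^{5Kw}.
\end{equation}
For fixed $w$ the cost is therefore polynomial in $d$ and $\ln(1/\eps)$, even if $R$ grows like $\ln d$ and $\ln M$ grows like a power of $d$. We give four situations in which the theorem applies.

\begin{example}
In \cite[Theorem 1.1]{Riekert} each layer splits its inputs into disjoint blocks, and applies to the blocks maxima, products, or $1$-Lipschitz functions of at most $c$ variables. Let $c\ge2$, replace the Lipschitz functions by arbitrary continuous ones, and drop the restrictions on the number of layers and on the intermediate domains. Once the maxima and products are split into binary operations, every output component is a composition along a tree, of treewidth at most $c$. If it belongs to $\cH_d(R,M)$, then \eqref{eq:simple} holds with $w=c$. Thus large Lipschitz constants are no obstacle for such holomorphic composites. Nonsmooth composites, which \cite{Riekert} allows, are not covered by Theorem~\ref{thm:upper}.
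\end{example}

\begin{example}\label{ex:kolmogorov}
Let $\Psi$ and $g_{j,i}$ be continuous, and let
\[
F(x)=\Psi\Bigl(\textstyle\sum_{i=1}^dg_{1,i}(x_i),\dots,\sum_{i=1}^dg_{k,i}(x_i)\Bigr).
\]
Updating the $k$ partial sums one at a time gives a scheme of treewidth at most $k+1$. For $k=2d+1$ every continuous function has this form \cite{Kolmogorov}. For $k=O(\log d)$ and fixed $R$, the functions of this form in $\cH_d(R,1)$ are free of the curse of dimensionality (see Corollary~\ref{cor:threshold}), however irregular $\Psi$ and $g_{j,i}$ are.
\end{example}

\begin{example}
Suppose that the equations $g_i(y_{i-1},y_i,y_{i+1},x_i)=0$, $i\in[d]$, with $y_0=y_{d+1}=0$, have exactly one solution in some fixed box for all $x$ near some point, and that this solution depends continuously on $x$. This is a scheme of treewidth at most $3$. If a component of the solution continues to a function in $\cH_d(R,M)$, then that function satisfies \eqref{eq:simple} with $w=3$. Neither a stability estimate for the system nor a convergent solver is needed.
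\end{example}

\begin{example}
Let $F$ be a real polynomial of degree at most $d^c$ with $\abs F\le1$ on $[-1,1]^d$. Bernstein's growth estimate, applied in each variable, gives $F\in\cH_d(1,5^{d^{c+1}})$. If $c$ and the Hessian width are bounded, then $\Cost(F,\eps)$ is polynomial in $d$ and $\ln(1/\eps)$. Here no representation of $F$ as a composition has to be known.
\end{example}

Our second main result shows that \eqref{eq:upper} has the right form.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. Let $d,w\in\N$ and $R\ge1$ satisfy $w\ge3$ and $wR\le d$. Let $M>0$, $\eps\in(0,M/e]$, and $n=\lceil\ln(M/\eps)\rceil$. Then there is $F\in\cH_d(R,M)$ which has Hessian width at most $w$, has a feedforward scheme of treewidth at most $w$ on all of $(-1,1)^d$, and satisfies
\begin{equation}\label{eq:lower}
\Cost(F,\eps)\ge\left[d\binom{\lceil e^{R/2}\rceil n+w}{w}\right]^{1/K}.
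\end{equation}
\end{theorem}

The bounds \eqref{eq:upper} and \eqref{eq:lower} differ in the outer exponent and in the constant in front of $R$; we have optimized neither. In particular, the exponential dependence on $R$ is real. For $w=3$, $R=d/3$, and $M=1$ we obtain functions with $\abs{\partial^\alpha F}\le\alpha!\,d^{\alpha_1+\dots+\alpha_d}$ on the cube whose cost at accuracy $1/e$ is exponential in $d$. So the holomorphy assumption cannot be replaced by polynomial bounds on the derivatives up to any fixed order.

Together the two theorems locate the threshold for the curse of dimensionality.

\begin{cor}\label{cor:threshold}
For every $d\ge3$ let $w_d\in\{3,\dots,d\}$ and $R_d\ge1$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $K$ such that $\Cost(F,\eps)\le Kd^K\eps^{-K}$ for all $d\ge3$, all $\eps\in(0,1/e]$, and all $F\in\cH_d(R_d,1)$ with a continuous scheme of treewidth at most $w_d$.
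\item The same holds for all $F\in\cH_d(R_d,1)$ of Hessian width at most $w_d$.
\item $\sup_{d\ge3}w_dR_d/\ln d<\infty$.
\end{enumerate}
\end{cor}

Section~\ref{sec:abstract} contains the core of the argument, an abstract result on the approximation of holomorphic functions of small Hessian width by arithmetic circuits. In Section~\ref{sec:dnn} we pass from circuits to DNNs, bound the Hessian width of a scheme, and construct the functions for the lower bound. The main results are proved in Subsection~\ref{subsec:proofs}.

\section{Approximation of functions of small Hessian width}\label{sec:abstract}

An \emph{arithmetic circuit} is a finite sequence of gates, each of which is an input, a complex constant, or the sum or product of two earlier gates. Its \emph{size} is the number of gates, inputs included. Its \emph{magnitude} on a set of inputs is the supremum of the moduli of all gate values. A DNN pays polynomially for the size and for the logarithm of the magnitude (Lemma~\ref{lem:emulate}), so we have to control both.

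The aim of this section is Proposition~\ref{prop:circuit}. Its proof computes a Taylor polynomial of the target along the dimension tree, by a formula which inverts submatrices of the Hessian. The nonzero singular values of these submatrices can be arbitrarily small. To control the magnitude we must discard the very small ones, and so we need a formula which remains accurate when the rank condition holds only approximately.

\subsection{A nonlinear cross formula}

Let $G(\xi,p;\zeta,q)$ be a holomorphic function of four vector variables, where $p,q\in\CC^k$. Vectors of dimension zero are allowed. We write $G_{pq}=(\partial_{p_i}\partial_{q_j}G)_{i,j}$, and similarly for the other pairs of variables. Where $G_{pq}$ is invertible we put
\begin{equation}\label{eq:AUVS}
A=G_{pq},\qquad U=G_{\xi q}A^{-1},\qquad V=A^{-1}G_{p\zeta},\qquad S=G_{\xi\zeta}-UAV.
\end{equation}
We also put
\begin{equation}\label{eq:WG}
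W_G(\xi,\zeta,p,q)=G(\xi,0;0,q)+G(0,p;\zeta,0)-G(0,p;0,q).
\end{equation}
None of the three terms in \eqref{eq:WG} contains both $\xi$ and $\zeta$. Nevertheless, if the Schur complement $S$ is small, then $G(\xi,0;\zeta,0)$ is close to a critical value of $W_G$ with respect to $(p,q)$.

\begin{lemma}\label{lem:cross}
Let $\delta\in[0,\frac1{10}]$. Let $G$ be holomorphic on $\{\abs\xi,\abs p,\abs\zeta,\abs q<1\}$, and assume on this set that $A$ is invertible and
\[
\norm{A^{-1}}\le1,\qquad\norm U\le\tfrac1{10},\qquad\norm V\le\tfrac1{10},\qquad\norm S\le\delta.
\]
Then there is a holomorphic map $(\xi,\zeta)\mapsto(p_*,q_*)$ on $\{\abs\xi,\abs\zeta<\frac12\}$ which vanishes at the origin and satisfies
\[
\nabla_{p,q}W_G(\xi,\zeta,p_*,q_*)=0\qquad\text{and}\qquad\abs{W_G(\xi,\zeta,p_*,q_*)-G(\xi,0;\zeta,0)}\le\delta.
\]
\end{lemma}

\begin{proof}
\emph{The critical point.} Let $\abs\xi,\abs\zeta<\frac12$ and $\abs p,\abs q<1$. Define paths $x(s)=((1-s)\xi,x_2(s))$ and $y(t)=((1-t)\zeta,y_2(t))$ by
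\[
x_2'(s)=U(x(s);0,q)^\top\xi,\qquad y_2'(t)=V(0,p;y(t))\zeta,\qquad x_2(0)=y_2(0)=0.
\]
The right-hand sides have norm at most $\frac1{20}$. Hence the solutions exist on $[0,1]$, have norm at most $\frac1{20}$, and depend holomorphically on the parameters. By \eqref{eq:AUVS}, the gradients $G_q(x(s);0,q)$ and $G_p(0,p;y(t))$ are constant in $s$ and $t$, respectively. The endpoints $P(\xi,q)=x_2(1)$ and $Q(p,\zeta)=y_2(1)$ therefore satisfy
\begin{equation}\label{eq:PQ}
G_q(\xi,0;0,q)=G_q(0,P;0,q),\qquad G_p(0,p;\zeta,0)=G_p(0,p;0,Q).
\end{equation}
The map $p\mapsto P(\xi,Q(p,\zeta))$ is holomorphic on the unit ball and bounded by $\frac1{20}$. By Cauchy's estimate it is a contraction, with constant $\frac1{10}$, of the closed ball of radius $\frac12$. Its fixed point $p_*$ is a uniform limit of iterates and is thus holomorphic in $(\xi,\zeta)$. Put $q_*=Q(p_*,\zeta)$. Then $(p_*,q_*)$ vanishes at the origin, and it is a critical point of $W_G$ by \eqref{eq:PQ}.

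\emph{The critical value.} From now on $x$ and $y$ are the paths for $(p,q)=(p_*,q_*)$. They end at $x(1)=(0,p_*)$ and $y(1)=(0,q_*)$. Let $H$ be the mixed Hessian of $G$ with rows indexed by $(\xi,p)$ and columns indexed by $(\zeta,q)$. Then
\begin{equation}\label{eq:double}
G(\xi,0;\zeta,0)-W_G(\xi,\zeta,p_*,q_*)=\int_0^1\!\!\int_0^1x'(s)^\top H(x(s);y(t))\,y'(t)\,ds\,dt
\end{equation}
and
\begin{equation}\label{eq:factor}
H=\begin{pmatrix}U\\ \mathrm{Id}\end{pmatrix}A\begin{pmatrix}V&\mathrm{Id}\end{pmatrix}+\begin{pmatrix}S&0\\0&0\end{pmatrix}.
\end{equation}
Put $\alpha(s,t)=\partial_s[G_q(x(s);y(t))]$ and $\beta(s,t)=\partial_t[G_p(x(s);y(t))]$. The construction of the paths gives $\alpha(s,1)=0$ and $\beta(1,t)=0$. With all matrices evaluated at $(x(s);y(t))$, we have
\begin{equation}\label{eq:alphabeta}
x'^\top\begin{pmatrix}U\\ \mathrm{Id}\end{pmatrix}=\alpha^\top A^{-1},\qquad\begin{pmatrix}V&\mathrm{Id}\end{pmatrix}y'=A^{-1}\beta.
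\end{equation}
Let $\partial$ be the derivative along a fixed unit vector $v$ in the $p$-variables or in the $q$-variables. We differentiate \eqref{eq:factor}, and use \eqref{eq:alphabeta} and $A^{-1}(\partial A)A^{-1}=-\partial(A^{-1})$. This gives
\[
x'^\top(\partial H)y'=-\xi^\top(\partial U)\beta-\alpha^\top(\partial V)\zeta-\alpha^\top\partial(A^{-1})\beta+\xi^\top(\partial S)\zeta.
\]
By the symmetry of third derivatives, the left-hand side equals $v^\top\partial_s\beta$ in the first case and $v^\top\partial_t\alpha$ in the second. Cauchy's estimate yields $\norm{\partial U},\norm{\partial V}\le\frac15$, $\norm{\partial(A^{-1})}\le2$, and $\norm{\partial S}\le2\delta$. Therefore
\[
\max\{\abs{\partial_s\beta},\abs{\partial_t\alpha}\}\le\tfrac1{10}(\abs\alpha+\abs\beta)+2\abs\alpha\abs\beta+\tfrac\delta2.
\]
For $r\in[0,1]$ let $m(r)$ be the maximum of $\max\{\abs\alpha,\abs\beta\}$ on $[1-r,1]^2$. Integrating from the edges $s=1$ and $t=1$, we get
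\[
m(r)\le\tfrac15m(r)+2m(r)^2+\tfrac\delta2.
\]
This excludes $m(r)\in(\delta,\frac18]$. Since $m$ is continuous and $m(0)=0$, it follows that $m(1)\le\delta$. By \eqref{eq:factor} and \eqref{eq:alphabeta}, the integrand in \eqref{eq:double} equals $\alpha^\top A^{-1}\beta+\xi^\top S\zeta$. Its modulus is at most $\delta^2+\delta/4\le\delta$.
\end{proof}

\subsection{The cross formula for Taylor polynomials}

Let $D\ge2$. Let $a(\xi,q)$, $b(p,\zeta)$, and $c(p,q)$ be polynomials of degree at most $D$, and assume that $A_0=c_{pq}(0,0)$ is invertible. Write $\theta=(\xi,\zeta)$ and $v=(p,q)$, and put
\begin{equation}\label{eq:W}
W(\theta,v)=a(\xi,q)-a(0,q)+b(p,\zeta)-b(p,0)+c(0,q)+c(p,0)-c(p,q).
\end{equation}
Then $W(0,v)=c(0,0)-p^\top A_0q+O(\abs v^3)$. By the implicit function theorem there is a unique holomorphic germ $v(\theta)$ with $v(0)=0$ and $\nabla_vW(\theta,v(\theta))=0$. We define
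\[
\Cross(a,b;c)=T_D\bigl[\theta\mapsto W(\theta,v(\theta))\bigr].
\]

\begin{lemma}\label{lem:jets}
In this situation the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $W_*$ be a holomorphic germ with $T_DW_*=W$. Let $v_*$ be a holomorphic germ with $v_*(0)=0$ and $\nabla_vW_*(\theta,v_*(\theta))=0$. Then $T_D[W_*(\theta,v_*(\theta))]=\Cross(a,b;c)$.
\item Let $m\ge1$ be the number of scalar variables in $(\theta,v)$. There is an arithmetic circuit of size at most $C\binom{D+m}{m}^4$, independent of $a$ and $b$, which maps the coefficients of $a$ and $b$ to those of $\Cross(a,b;c)$. If $B\ge1$ bounds $\norm a_1$, $\norm b_1$, $\norm c_1$, and the moduli of the entries of $A_0^{-1}$, then its magnitude is at most $(4DB^2)^{2D+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_0$ be the Hessian of $W$ with respect to $v$ at the origin. The nonzero blocks of $H_0^{-1}$ are $-A_0^{-1}$ and its transpose. Put $\Psi(\theta,v)=v-H_0^{-1}\nabla_vW(\theta,v)$. Every monomial of $\Psi$ contains a component of $\theta$ or has degree at least two in $v$. In particular $\partial_v\Psi$ vanishes at the origin.

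(i) We have $v=\Psi(\theta,v)$ and $v_*=\Psi(\theta,v_*)+O(\abs\theta^D)$, and hence $v_*-v=O(\abs\theta^D)$. As $v$ is a critical point of $W$,
\[
W_*(\theta,v_*)=W(\theta,v_*)+O(\abs\theta^{D+1})=W(\theta,v)+O(\abs\theta^{2D})+O(\abs\theta^{D+1}).
\]

(ii) Put $v^0=0$ and $v^{j+1}=T_D[\Psi(\theta,v^j)]$. By induction $v^j-v=O(\abs\theta^{j+1})$ for $j\le D$. Thus $\Cross(a,b;c)=T_D[W(\theta,v^D)]$. Let $J=\binom{D+m}m$, so that $J\ge\max\{D,m\}$. The coefficients of $W$ and $\Psi$ are obtained with $O(m^2J)$ operations. In each of the $D+1$ substitutions we form the $J$ monomials in $(\theta,v^j)$, each by one truncated product, and then take at most $m$ linear combinations of them. This takes $O(J^3)$ operations per substitution, which proves the size bound.

We have $\norm W_1\le3B$. Hence $W$ and every component of $\Psi$ have coefficient norm at most $B_1=4DB^2$, and the same number bounds the gates used to compute them. Give polynomials in $\theta$ the norm
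\[
\norm g_*=\norm{g(B_1^{-2}\,\cdot\,)}_1.
\]
This norm is submultiplicative and does not increase under truncation. If the components of $v^j$ have norm at most $B_1^{-1}$, then all monomials in $(\theta,v^j)$ have norm at most $1$, and those occurring in $\Psi$ have norm at most $B_1^{-2}$. So the components of $v^{j+1}$ again have norm at most $B_1^{-1}$. Consequently every polynomial in $\theta$ that we form has norm at most $B_1$. These estimates use only the triangle inequality, so they also hold for the partial sums in each product and linear combination. All gate values are therefore at most $B_1^{2D+1}$.
\end{proof}

\subsection{Choice of the base point and the pivots}

In this subsection $D\ge2$ is an integer, and $f\colon\DD^d\to\CC$ is holomorphic, bounded by $1$, and of Hessian width at most $w$. We fix a corresponding dimension tree and put
\begin{equation}\label{eq:parameters}
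\Lambda=100\,d^2D^2,\qquad N=48\,d^4D\Lambda,\qquad\Gamma=(10^9d^{11}D^3)^D.
\end{equation}
Since $\ln(10^9d^{11}D^3)\le32dD$, we have
\begin{equation}\label{eq:gap}
\Gamma^{2d}e^{-\Lambda}\le e^{-2D}\le D^{-2}.
\end{equation}
The next lemma selects invertible submatrices for all nodes at once. The important point is that the scale $\eta$ is common to all nodes.

\begin{lemma}\label{lem:pivot}
There are a point $z_0$ with $\norm{z_0}_\infty\le\frac1{4D}$, a number $\eta\in[e^{-2d^2\Lambda},1]$, and for every node $\fa$ sets $I_\fa\subseteq\fa$ and $J_\fa\subseteq[d]\setminus\fa$ with $\#I_\fa=\#J_\fa\le w$, such that the following holds. Let $\norm{z-z_0}_\infty\le\frac1{8N}$, and write $H=H_\fa f(z)$, $I=I_\fa$, and $J=J_\fa$. Then the submatrix $H_{I,J}$ is invertible, and the entries of
\begin{equation}\label{eq:four}
H_{I,J}^{-1},\qquad H_{\bullet,J}H_{I,J}^{-1},\qquad H_{I,J}^{-1}H_{I,\bullet},\qquad H-H_{\bullet,J}H_{I,J}^{-1}H_{I,\bullet}
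\end{equation}
are bounded in modulus by $6/\eta$, $6$, $6$, and $6e^{-\Lambda}\eta$, respectively.
\end{lemma}

\begin{proof}
Let $\mathbf H(z)$ be the block diagonal matrix whose blocks are the $H_\fa f(z)$ for the nodes $\fa\ne[d]$. It has at most $2d^2$ rows. For $\norm z_\infty\le\frac12$ its entries are bounded by $4$, by Cauchy's estimate. For a set $I$ of $k$ rows and a set $J$ of $k$ columns, $k\ge0$, put
\[
\mu_{I,J}(z)=e^{\Lambda k(k+1)/2}\det\mathbf H_{I,J}(z),
\]
where the empty determinant is $1$. Then $\abs{\mu_{I,J}(z)}\le e^{\Lambda k^2}4^kk!\le e^{12d^4\Lambda}$.

Choose $(z_0,I,J)$ so as to maximize $\abs{\mu_{I,J}(z)}e^{-N\norm z_\infty}$ over all $\norm z_\infty\le\frac12$ and all minors of all sizes. Let $k=\#I$, $\eta=e^{-\Lambda k}$, and $\mu_*=\mu_{I,J}(z_0)$. The maximum is at least $1$. Hence $N\norm{z_0}_\infty\le12d^4\Lambda$, that is, $\norm{z_0}_\infty\le\frac1{4D}$.

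On the polydisc $\norm{z-z_0}_\infty\le1/N$, maximality gives $\abs{\mu_{I',J'}(z)}\le e\abs{\mu_*}$ for all $I',J'$. The Schwarz lemma then gives $\abs{\mu_{I,J}(z)-\mu_*}\le4N\norm{z-z_0}_\infty\abs{\mu_*}$. For $\norm{z-z_0}_\infty\le\frac1{8N}$ we conclude that $\abs{\mu_{I,J}(z)}\ge\abs{\mu_*}/2>0$ and
\[
\abs{\mu_{I',J'}(z)}\le6\abs{\mu_{I,J}(z)}\qquad\text{for all }I',J'.
\]
So the minors of $\mathbf H(z)$ of sizes $k-1$, $k$, and $k+1$, divided by $\det\mathbf H_{I,J}(z)$, are bounded by $6/\eta$, $6$, and $6e^{-\Lambda}\eta$, respectively. Form the four matrices in \eqref{eq:four} with $\mathbf H(z)$ in place of $H$. By Cramer's rule and Schur's determinant formula, their nonzero entries are, up to sign, such quotients with minors of sizes $k-1$, $k$, $k$, and $k+1$.

An invertible submatrix of a block diagonal matrix meets each block in an invertible square submatrix, possibly empty. This defines $I_\fa$ and $J_\fa$, and their size is at most the rank of the block, which is at most $w$. The four matrices split into blocks accordingly. For the root we take $I_{[d]}=J_{[d]}=\emptyset$.
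\end{proof}

We keep these data and put $h(z)=f(z_0+z)$. For $I\subseteq[d]$ we regard $\CC^I$ as a coordinate subspace of $\CC^d$. The next lemma says that one application of the cross formula amplifies small errors by at most $\Gamma$. This factor does not depend on $\eta$.

\begin{lemma}\label{lem:stable}
Let $\fa$ be a node and $0\le l\le2d$. Let $X\colon\CC\to\CC^\fa$ and $Y\colon\CC^l\to\CC^{[d]\setminus\fa}$ be linear maps of norm at most $\sqrt d$. For $p\in\CC^{I_\fa}$ and $q\in\CC^{J_\fa}$ put
\begin{gather*}
G(\xi,p;\zeta,q)=h(X\xi+p+Y\zeta+q),\\
a=T_D[G(\xi,0;0,q)],\qquad b=T_D[G(0,p;\zeta,0)],\qquad c=T_D[G(0,p;0,q)].
\end{gather*}
Let $e^{-\Lambda}\eta\le\gamma\le\eta/D^2$. Let $\tilde a(\xi,q)$ and $\tilde b(p,\zeta)$ be polynomials of degree at most $D$ with $\norm{\tilde a-a}_1\le\gamma$ and $\norm{\tilde b-b}_1\le\gamma$. Then
\[
\norm[\big]{\Cross(\tilde a,\tilde b;c)-T_D[G(\xi,0;\zeta,0)]}_1\le\Gamma\gamma.
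\]
\end{lemma}

\begin{proof}
Put $\kappa=6d^2$ and $\rho=1/(16dN)$. If $\abs\xi,\abs p,\abs\zeta,\abs q<\rho$, then the argument of $h$ has maximum norm less than $\frac1{8N}$. The matrices $A^{-1},U,V,S$ of \eqref{eq:AUVS} arise from those in \eqref{eq:four} by multiplication with $X^\top$ from the left (for $U$ and $S$) and with $Y$ from the right (for $V$ and $S$). On this set Lemma~\ref{lem:pivot} therefore gives
\[
\norm{A^{-1}}\le\kappa/\eta,\qquad\norm U\le\kappa,\qquad\norm V\le\kappa,\qquad\norm S\le\kappa e^{-\Lambda}\eta\le\kappa\gamma.
\]

We absorb the errors in the data into the function $G$. Let $e_1(\xi,q)$ consist of the terms of $\tilde a-a$ which contain $\xi$. Let $e_2(p,\zeta)$ consist of the terms of $\tilde b-b$ which contain a component of $\zeta$. Put $\tilde G=G+e_1+e_2$. Since $e_1(0,q)=e_2(p,0)=0$, we have $W_{\tilde G}=W_G+e_1+e_2$. Since $a(0,q)=c(0,q)$ and $b(p,0)=c(p,0)$, it follows that $T_DW_{\tilde G}$ is the polynomial \eqref{eq:W} formed from $(\tilde a,\tilde b,c)$.

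The matrices $E_1=(e_1)_{\xi q}$ and $E_2=(e_2)_{p\zeta}$ have norm at most $D^2\gamma\le\eta$. The matrices \eqref{eq:AUVS} for $\tilde G$ are
\begin{gather*}
\tilde A=A,\qquad\tilde U=U+E_1A^{-1},\qquad\tilde V=V+A^{-1}E_2,\\
\tilde S=S-E_1V-UE_2-E_1A^{-1}E_2.
\end{gather*}
Hence $\norm{\tilde U},\norm{\tilde V}\le2\kappa$ and $\norm{\tilde S}\le4\kappa D^2\gamma$. Put $\lambda=\rho/(20\kappa)$ and consider the function
\[
\frac{\kappa}{\eta\rho^2}\,\tilde G(\lambda\xi,\rho p;\lambda\zeta,\rho q).
\]
Its four matrices are $(\kappa/\eta)A$, $\tilde U/(20\kappa)$, $\tilde V/(20\kappa)$, and $\tilde S/(400\kappa\eta)$. It thus satisfies the assumptions of Lemma~\ref{lem:cross} with $\delta=D^2\gamma/(100\eta)$.

Scaling back, we obtain a holomorphic critical value $g(\xi,\zeta)$ of $W_{\tilde G}$ on $\{\abs\xi,\abs\zeta<\lambda/2\}$, with $\abs{g-\tilde G(\xi,0;\zeta,0)}\le D^2\gamma$. Therefore
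\[
\abs{g(\xi,\zeta)-G(\xi,0;\zeta,0)}\le D^2\gamma+2\gamma\le2D^2\gamma.
\]
By Lemma~\ref{lem:jets}(i), $T_Dg=\Cross(\tilde a,\tilde b;c)$. The domain of $g$ contains the polydisc of radius $\lambda/(4d)$, and there are at most $(4d)^D$ monomials of degree at most $D$ in $(\xi,\zeta)$. By Cauchy's estimate, the norm in the claim is at most
\[
2D^2(16d^2/\lambda)^D\gamma\le(64d^2/\lambda)^D\gamma=(64\cdot1920\,d^5N)^D\gamma\le\Gamma\gamma.\qedhere
\]
\end{proof}

\subsection{An abstract approximation result}

\begin{prop}\label{prop:circuit}
Let $d,w,D\in\N$ and $\sigma\in(0,\frac12]$ satisfy $D\ge1/\sigma$. Let $f\colon\DD^d\to\CC$ be holomorphic, bounded by $1$, and of Hessian width at most $w$. Then there is an arithmetic circuit of size at most $Cd\binom{D+w}{w}^{60}$ which, on $\{\norm z_\infty\le1-\sigma\}$, has magnitude at most $\exp(Cd^4D^3)$ and approximates $f$ with error at most $3\sigma^{-1}e^{-\sigma D/2}$.
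\end{prop}

\begin{proof}
We use the data of Lemma~\ref{lem:pivot}. For an input $z$ put $u=z-z_0$. Then $\norm{z_0}_\infty\le\sigma/4$ and $\norm u_\infty\le1-3\sigma/4$. For each node $\fa$, let $u_\fa$ be the projection of $u$ to $\CC^\fa$, and define the polynomial
\[
m_\fa(t,q)=T_D[h(tu_\fa+q)],\qquad t\in\CC,\quad q\in\CC^{J_\fa}.
\]
The circuit computes approximations of the coefficients of these polynomials, from the leaves to the root.

\emph{The recursion.} For a leaf $\{i\}$, every coefficient of $m_{\{i\}}$ is a constant times a power of $u_i$, and we compute it exactly. Now let $\fc$ be a node with children $\fa$ and $\fb$, and let $s$ range over $\CC^{J_\fc}$. We apply the circuit of Lemma~\ref{lem:jets}(ii) twice, both times in the setting of Lemma~\ref{lem:stable}.

First take the node $\fb$, with
\[
X\xi=\xi u_\fb,\qquad\zeta=(p',s)\in\CC^{I_\fa}\times\CC^{J_\fc},\qquad Y\zeta=p'+s.
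\]
Here $a=m_\fb$, for which an approximation is available, while $b$ and $c$ do not depend on $u$ and are stored as constants. The output approximates
\begin{equation}\label{eq:intermediate}
T_D[h(t'u_\fb+p'+s)],
\end{equation}
where we have renamed $\xi$ as $t'$.

Then take the node $\fa$, with
\[
X\xi=\xi u_\fa,\qquad\zeta=(t',s),\qquad Y\zeta=t'u_\fb+s.
\]
Here $a=m_\fa$, the polynomial $b$ is \eqref{eq:intermediate} with $p'=p$, and $c$ does not depend on $u$. The output approximates $T_D[h(\xi u_\fa+t'u_\fb+s)]$. Setting $\xi=t'=t$ gives an approximation of $m_\fc$, and this does not increase the error in $\norm\cdot_1$.

\emph{The error.} There are $2(d-1)$ applications of the cross formula. Number them in the order of execution. We claim that the output of the $j$-th one has error at most $\Gamma^je^{-\Lambda}\eta$. Indeed, by induction its inputs have errors at most $\gamma=\Gamma^{j-1}e^{-\Lambda}\eta$. By \eqref{eq:gap} we have $\gamma\le\eta/D^2$, so Lemma~\ref{lem:stable} applies and proves the claim.

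At the root we obtain $T_D[h(tu)]$ with error at most $e^{-2D}$. The output of the circuit is the value of the computed polynomial at $t=1$. The function $t\mapsto h(tu)$ is holomorphic and bounded by $1$ for $\abs t<(1-\sigma/2)^{-1}$, because $1-3\sigma/4\le(1-\sigma/2)(1-\sigma/4)$. The total error is therefore at most
\[
e^{-2D}+\sum_{j>D}(1-\sigma/2)^j\le3\sigma^{-1}e^{-\sigma D/2}.
\]

\emph{Size and magnitude.} Each application involves at most $4w+1\le5w$ scalar variables. The size bound follows from Lemma~\ref{lem:jets}(ii) and \eqref{eq:binom}. Each of the exact polynomials $a,b,c$ has at most $4d+1$ variables, and it is the Taylor polynomial of a function bounded by $1$ on the polydisc of radius $\frac14$. Its coefficient norm is thus at most $(24d)^D$. The computed polynomials differ from the exact ones by at most $1$. The entries of $c_{pq}(0,0)^{-1}$ are bounded by $6/\eta\le6e^{2d^2\Lambda}$. So Lemma~\ref{lem:jets}(ii) applies with $B=\exp(Cd^4D^2)$ and gives the bound on the magnitude. The remaining gates compute $u$, the leaf coefficients, and sums of coefficients, and they obey the same bound.
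\end{proof}

\section{DNN approximation of holomorphic composite functions}\label{sec:dnn}

\subsection{DNN approximations of arithmetic circuits}

We use the following result of Yarotsky~\cite[Proposition 3]{Yarotsky}: for $\delta\in(0,\frac12]$, the product on $[-1,1]^2$ can be approximated with error $\delta$ by a ReLU network, possibly with connections that skip layers, with $O(\ln(1/\delta))$ neurons. The next lemma is a standard consequence.

\begin{lemma}\label{lem:emulate}
Let $g$ be the output of an arithmetic circuit with inputs $x_1,\dots,x_d$, size $S$, and magnitude at most $B\ge3$ on $[-1,1]^d$. Then $\Cost(\operatorname{Re}g,\eps)\le C(S\ln(B/\eps))^4$ for all $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Splitting all gates into real and imaginary parts gives a real circuit of size $S'\le CS$ and magnitude at most $B'=B^2$. Put $\delta=\eps(4B')^{-S'}$. Replace every multiplication by a rescaled product network with error $\delta$ on $[-2B',2B']^2$. Each of these has at most $\ell=CS\ln(B/\eps)$ neurons.

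If the first $j-1$ gates have errors at most $\gamma\le1$, then the $j$-th has error at most $3B'\gamma+\delta$. By induction its error is at most $(4B')^j\delta\le\eps$. Arrange the neurons one after another, and carry every value that is still needed by means of $y=\max\{y,0\}-\max\{-y,0\}$. This gives a DNN with $O(S\ell)$ layers and width $O(S+\ell)$, and thus with $O(S\ell^3)$ parameters.
\end{proof}

\subsection{The Hessian width of continuous schemes}

The intermediate values of a scheme need not be differentiable, so the chain rule is not available. We use the Borsuk--Ulam theorem instead: every continuous map from the unit sphere of $\R^{m+1}$ to $\R^m$ takes the same value at some pair of antipodal points.

\begin{prop}\label{prop:scheme}
Let $F$ have a continuous scheme of treewidth at most $w$ on the open set $O$, and assume that $F$ is twice continuously differentiable on $O$. Then $F|_O$ has Hessian width at most $w+2$.
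\end{prop}

\begin{proof}
Choose a root for the tree in Definition~\ref{def:scheme}. For each $i\in[d]$, attach a new leaf with bag $\{i\}$ to a node whose bag contains $i$. By repeating bags we may assume that every node has at most two children. For a node $\tau$, let $\fa(\tau)$ be the set of all $i$ whose new leaf lies in the subtree of $\tau$. The distinct nonempty sets $\fa(\tau)$ form a dimension tree.

Fix $\tau$ and write $\fa=\fa(\tau)$. Let $\cV_1$ be the union of the bags in the subtree of $\tau$, and let $\cV_2$ be the union of the other bags. Then $\fa\subseteq\cV_1$ and $[d]\setminus\fa\subseteq\cV_2$. Every constraint involves only $\cV_1$ or only $\cV_2$, and $\cV_1\cap\cV_2$ lies in the bag of $\tau$. So the set $\Sigma=(\cV_1\cap\cV_2)\cup\{o\}$ has $m\le w+2$ elements.

Suppose that $H_\fa F(x)$ has rank greater than $m$ at some $x\in O$. Then there are linear maps $X\colon\R^{m+1}\to\R^\fa$ and $Y\colon\R^{m+1}\to\R^{[d]\setminus\fa}$ with $X^\top H_\fa F(x)Y=\mathrm{Id}$. For a unit vector $v$ and small $r>0$, the four points $x^{\pm\pm}=x\pm rXv\pm rYv$ lie in $O$. Uniformly in $v$, they satisfy
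\begin{equation}\label{eq:difference}
F(x^{++})-F(x^{+-})-F(x^{-+})+F(x^{--})=4r^2+o(r^2).
\end{equation}
Fix $r$ so small that this is positive for all $v$. By the Borsuk--Ulam theorem there is $v$ such that $y(x^{++})$ and $y(x^{--})$ agree on $\Sigma$. The vector which equals $y(x^{++})$ on $\cV_1$ and $y(x^{--})$ on $\cV_2$ is then well defined. It satisfies all constraints, and its restriction to $[d]$ is $x^{+-}$. By uniqueness it is $y(x^{+-})$. The same argument applies to $x^{-+}$. Since $o\in\Sigma$, all four values of $F$ in \eqref{eq:difference} coincide, a contradiction.
\end{proof}

\subsection{Lower bounds for the DNN approximation cost}

Fix $R\ge1$. A \emph{peak system} in $m$ variables with $Q$ points and \emph{loss} $\lambda$ consists of points $a_1,\dots,a_Q\in[-1,1]^m$ and holomorphic functions $\ell_1,\dots,\ell_Q$ on $\Omega_R^m$, real on $[-1,1]^m$, such that
\[
\textstyle\sum_{j=1}^Q\abs{\ell_j}\le1\text{ on }\Omega_R^m,\qquad\ell_j(a_j)=e^{-\lambda},\qquad\ell_j(a_i)=0\text{ for }i\ne j.
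\]
Products of peak systems in disjoint groups of variables are again peak systems. The numbers of points multiply and the losses add.

\begin{lemma}\label{lem:shatter}
Consider a peak system in at most $d$ variables with $Q$ points and loss less than $\ln(M/\eps)$. The functions $F_s=M\sum_js_j\ell_j$, $s\in\{-1,1\}^Q$, regarded as functions of $d$ variables, belong to $\cH_d(R,M)$. If $\Cost(F_s,\eps)\le P$ for all $s$, where $P\in\N$, then $\ln Q\le C\ln P$.
\end{lemma}

\begin{proof}
The first claim is immediate. Since $s_jF_s(a_j)>\eps$, the approximating DNNs realize all sign patterns on the $Q$ points. By adding identity layers and zero neurons, we can realize all of them in one architecture with $P$ hidden layers of width $P$. As $d<P$, this architecture has $O(P^3)$ parameters. By Goldberg \& Jerrum~\cite{GoldbergJerrum}, the VC dimension of a fixed ReLU architecture is at most a constant times the square of its number of parameters. Hence $Q\le CP^6$, and the claim follows because $P\ge2$.
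\end{proof}

\begin{lemma}\label{lem:peaks}
The following peak systems exist.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $s\in\N$, one in a single variable with $s+1$ points and loss $3s$.
\item For every power of two $s$, one in $s$ variables with $s$ points and loss at most $6e^{-R}$.
\item For $R\ge4$ and $m=\lfloor R/4\rfloor$, one in $m$ variables with $2^m$ points and loss at most $26e^{-R/2}$. Its functions are entire functions of the same two sums of univariate functions.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\Omega_R$, the sum of the moduli of the Lagrange polynomials for $s+1$ equidistant points from $-1$ to $1$ is at most
\[
\sum_{j=0}^s\frac{3^s}{(2/s)^s\,j!\,(s-j)!}=\frac{(3s)^s}{s!}\le e^{3s}.
\]
Multiply these polynomials by $e^{-3s}$.

For the other two systems put $\chi(z)=\tanh(Rz/2)$ and $\tau=\chi(1)$. Then
\[
\tau\ge\tfrac14,\qquad\ln(1/\tau)\le3e^{-R},\qquad1-\tau^2\le4e^{-R}.
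\]
For $z\in\Omega_R$, the number $\omega=Rz/2$ has imaginary part $y$ with $\abs y<\frac12$. We have $\operatorname{Im}\tanh\omega=\sin(2y)/(2\abs{\cosh\omega}^2)$. Moreover $\abs{\arg\cosh\omega}\le\abs y$, which gives $\operatorname{Re}(1-\tanh^2\omega)\ge\cos(2y)/\abs{\cosh\omega}^2$. As $\frac12<\frac\pi4$ and $\tan1<2$, we obtain on $\Omega_R$ that
\begin{equation}\label{eq:chi}
\abs\chi\le1\qquad\text{and}\qquad\abs{\operatorname{Im}\chi}\le\operatorname{Re}(1-\chi^2).
\end{equation}

(ii) Let $a_1,\dots,a_s\in\{-1,1\}^s$ be the rows of a Hadamard matrix, and put
\[
\ell_j(z)=\Bigl(\frac1s\sum_{i=1}^sa_{j,i}\,\chi(z_i)\Bigr)^2.
\]
Orthogonality gives $\sum_j\abs{\ell_j(z)}=\frac1s\sum_i\abs{\chi(z_i)}^2\le1$, as well as $\ell_j(a_j)=\tau^2$ and $\ell_j(a_i)=0$ for $i\ne j$.

(iii) Put
\[
c(z)=\sum_{i=1}^m2^{i-2}\Bigl(1+\frac{\chi(z_i)}\tau\Bigr),\qquad b(z)=2^m\sum_{i=1}^m\bigl(1-\chi(z_i)^2\bigr).
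\]
By \eqref{eq:chi}, $\abs{\operatorname{Im}c}\le\operatorname{Re}b$. The function $c$ maps $\{-1,1\}^m$ bijectively onto $\{0,\dots,2^m-1\}$, and we take these vertices as our points. For $0\le j<2^m$ put
\[
\ell_j=e^{-2\pi b}\sinc^2(c-j),\qquad\text{where }\sinc(y)=\int_{-1/2}^{1/2}e^{2\pi\mathrm iyt}\,dt.
\]
Parseval's identity gives $\sum_j\abs{\sinc(c-j)}^2\le e^{2\pi\abs{\operatorname{Im}c}}$, and hence $\sum_j\abs{\ell_j}\le1$. The function $\sinc$ equals $1$ at the origin and vanishes at all other integers. The loss is $2\pi m2^m(1-\tau^2)\le8\pi4^me^{-R}\le26e^{-R/2}$.
\end{proof}

\subsection{Proof of the main results}\label{subsec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In case (a), Proposition~\ref{prop:scheme} and the identity theorem show that $F$ has Hessian width at most $w+2\le3w$. By \eqref{eq:binom} it therefore suffices to treat case (b).

Let $\varphi\colon\Omega_R\to\DD$ be a conformal bijection with $\varphi(0)=0$, and put
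\[
f(z)=M^{-1}F\bigl(\varphi^{-1}(z_1),\dots,\varphi^{-1}(z_d)\bigr).
\]
A coordinatewise change of variables multiplies $H_\fa F$ by diagonal matrices from both sides. So $f$ has Hessian width at most $w$ on $\DD^d$, and $\abs f\le1$.

For $x\in[-1,1]$, the Schwarz--Pick lemma on the disc of radius $1/R$ around $x$ gives $\abs{\varphi'(x)}\le R(1-\abs{\varphi(x)}^2)$. Integrating, we find
\[
\abs{\varphi(x)}\le\tanh R\le1-2\sigma,\qquad\text{where }\sigma=\tfrac12e^{-2R}.
\]
Put $D=16\lceil e^{3R}\rceil n$. Then $D\ge1/\sigma$ and
\[
3\sigma^{-1}e^{-\sigma D/2}\le6\exp(2R-4e^Rn)\le\tfrac13e^{-n}.
\]

The set $\Omega_R$ contains the closed Bernstein ellipse with parameter $e^{1/(2R)}$. By Bernstein's theorem \cite[Theorem 8.1]{Trefethen}, the $j$-th Chebyshev coefficient of $\varphi$ has modulus at most $2e^{-j/(2R)}$. Hence a Chebyshev truncation $\psi$ of degree $O(R(R+n))=O(D)$ satisfies $\abs{\psi-\varphi}\le\sigma e^{-n}/3$ on $[-1,1]$. The three-term recurrence computes $\psi$ by a circuit of size and magnitude $O(D)$. We have $\abs\psi\le1-\sigma$ on $[-1,1]$. By Cauchy's estimate, $f$ is $\sigma^{-1}$-Lipschitz with respect to $\norm\cdot_\infty$ on $\{\norm z_\infty\le1-\sigma\}$. Thus
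\[
\abs{f(\psi(x_1),\dots,\psi(x_d))-F(x)/M}\le\tfrac13e^{-n}\qquad\text{for }x\in[-1,1]^d.
\]

Feed the values $\psi(x_i)$ into the circuit of Proposition~\ref{prop:circuit}. Apply Lemma~\ref{lem:emulate} to the combined circuit with accuracy $e^{-n}/3$, and multiply the output of the resulting DNN by $M$. The total error is at most $Me^{-n}\le\eps$. The number of parameters is bounded by a fixed polynomial in $d$, $D$, and $\binom{D+w}w$. Since $2\le D\le\binom{D+w}w$, inequality \eqref{eq:binom} now gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $F\in\cH_d(R,M)$ admissible if it has the two structural properties in the theorem. Let $P$ be the largest value of $\Cost(F,\eps)$ among admissible functions; it exists by Theorem~\ref{thm:upper}. Then $P\ge d+1\ge w+1$. Put $\nu=\ln(M/\eps)\ge1$ and $t=\nu e^{R/2}$. Since $\lceil e^{R/2}\rceil n\le4t$, the binomial coefficient in \eqref{eq:lower} is at most $e^{4E(t,w)}$. So it suffices to prove
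\begin{equation}\label{eq:goal}
E(t,w)\le C\ln P.
\end{equation}
Every function in $\cH_d(R,M)$ which depends on at most $w$ variables is admissible.

\emph{Step 1.} Let $t'=\min\{t,w\}$. We show that
\begin{equation}\label{eq:step1}
t'\ln(1+w/t')\le C\ln P.
\end{equation}
For $t'<7$ this follows from $t'\ge1$ and $P\ge w+1$. Otherwise let $k=\lfloor t'/7\rfloor\ge t'/14$, and let $s$ be the largest power of two with $s\le w/k$. Then $s\ge w/(2k)\ge1+w/t'$. The product of $k$ systems from Lemma~\ref{lem:peaks}(ii) uses at most $w$ variables, has $s^k$ points, and has loss at most $6ke^{-R}<\nu$. Lemma~\ref{lem:shatter} gives \eqref{eq:step1}.

If $t\le w$, then \eqref{eq:E} and \eqref{eq:step1} prove \eqref{eq:goal}. Assume from now on that $t>w$. Then \eqref{eq:step1} says that $w\le C\ln P$, and \eqref{eq:E} gives
\begin{equation}\label{eq:split}
E(t,w)\le3w\ln(1+t/w)\le3w\ln(1+\nu/w)+\tfrac32wR.
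\end{equation}

\emph{Step 2.} We bound the first term on the right of \eqref{eq:split}. If $\nu<4w$, it is at most $Cw\le C\ln P$. Otherwise let $s=\lfloor\nu/(4w)\rfloor\ge1$. The product of $w$ systems from Lemma~\ref{lem:peaks}(i) uses $w$ variables, has loss $3sw<\nu$, and has $(s+1)^w\ge(1+\nu/w)^{w/4}$ points. Lemma~\ref{lem:shatter} gives $w\ln(1+\nu/w)\le C\ln P$.

\emph{Step 3.} We bound the second term. If $R<8$, it is at most $Cw\le C\ln P$. Otherwise let $k=\max\{1,\lfloor w/27\rfloor\}$ and $m=\lfloor R/4\rfloor$, and take the product of $k$ systems from Lemma~\ref{lem:peaks}(iii). It uses $km\le wR\le d$ variables and has $2^{km}$ points. Its loss is at most $26ke^{-R/2}$. This is less than $\nu$: if $k=1$ because $26e^{-4}<1$, and otherwise because $26k<w<t$.

The corresponding functions $F_s$ are entire functions of $2k\le w$ sums of univariate functions. By the chain rule, every block $H_\fa F_s$ has rank at most $2k$. To obtain a feedforward scheme, compute in each group of $m$ variables the partial sums $b_i$ and $c_i$ of $b$ and $c$. The successive bags
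\[
\{b_{i-1},c_{i-1},x_i,b_i\},\qquad\{c_{i-1},x_i,b_i,c_i\}
\]
form a path for each group. Join the ends of these paths to one bag which contains the $2k$ complete sums and the output, and give each unused input a bag of its own. The treewidth is at most $\max\{3,2k\}\le w$, so all $F_s$ are admissible. Lemma~\ref{lem:shatter} gives $wR\le Ckm\le C\ln P$. Together with \eqref{eq:split} and Step~2, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $k,n,w\in\N$ we have
\[
\binom{kn+w}{w}=\prod_{j=1}^w\Bigl(1+\frac{kn}j\Bigr)\le k^w\binom{n+w}w\le k^w2^{n+w}.
\]
With $k=\lceil e^{3R_d}\rceil$ and $n=\lceil\ln(1/\eps)\rceil$, Theorem~\ref{thm:upper} thus gives $\ln\Cost(F,\eps)\le C(\ln d+w_dR_d+n)$. Hence (iii) implies (i) and (ii).

Conversely, assume (i) or (ii). Write $w=w_d$ and $R=\min\{R_d,d/w\}$. Then $R\ge1$, $wR\le d$, and $\cH_d(R,1)\subseteq\cH_d(R_d,1)$. Theorem~\ref{thm:lower} with $\eps=e^{-n}$ yields a constant $K'\ge1$ such that
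\[
\ln\binom{\lceil e^{R/2}\rceil n+w}{w}\le K'(\ln d+n)\qquad\text{for all }d\ge3\text{ and }n\in\N.
\]
If $w\ge e^{2K'}$, choose $n=\lfloor we^{-2K'}\rfloor$. The left-hand side is then at least $n\ln(1+w/n)\ge2K'n$, so that $n\le\ln d$. This shows that $w_d=O(\ln d)$. Next choose $n=w$. The left-hand side is then at least $wR/2$, and therefore
\[
\min\{w_dR_d,d\}=wR\le2K'(\ln d+w_d)=O(\ln d).
\]
For all sufficiently large $d$ the minimum must equal $w_dR_d$, and (iii) follows.
\end{proof}

\end{document}
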